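# The Price of a Behavior Policy: Successor Distances Lose Θ(√n), Even with Stitching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successor distance of Myers et al. (2024) is a minimum over policies, taken separately for each goal. Contrastive learning, however, returns the distance of the policy that collected the data. We determine how close the two can be when that policy is chosen as well as possible. In every episodic process with $n$ states and $A$ actions, one Markov policy comes within $13\sqrt n\log A$ of all optimal distances at once. The order $\sqrt n$ cannot be improved, even by stitching together any fixed number of policies with the triangle inequality. A similar square-root law holds for one policy in communicating processes. We also construct an environment in which stitching two policies is exact, but where adding one irrelevant coin flip to the state defeats every set of $n^{0.99}$ policies.

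## 1 Introduction

A maze can be mapped by very poor explorers. Send one who always walks north, and three more for the other directions. Each reports the lengths of some single moves, and the triangle inequality assembles these reports into exact shortest paths. This is the appeal of *stitching*: a few suboptimal behaviors determine optimal behavior for every goal.

Myers et al. (2024) gave a temporal distance that keeps the triangle inequality under stochastic dynamics. They suggested that supervised learning with a suitable architecture might therefore take over some of the work of dynamic programming. The difficulty is that their distance uses a different policy for each goal, while their contrastive estimator sees only the policies in the data. Better networks and more samples do not remove this mismatch.

Our starting point is to remove every other source of error. We choose $k$ Markov behavior policies with full knowledge of the environment, learn their distances exactly, and draw every conclusion that the triangle inequality permits. We call the largest remaining error the *gap*. A gap of $G$ means that some discounted success probability is underestimated by a factor $e^G$.

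Our main contribution is to determine the worst-case gap. With two actions, it is as follows.

| Process with $n$ states | Policies | Worst-case gap |
|---|---|---|
| Deterministic | two | $0$ |
| Episodic | any fixed $k\ge1$ | $\Theta(\sqrt n)$ |
| Bounded degree, distances at most $D$, with $1\le D\ll n$ | one | $\Theta(\sqrt{nD})$ |
| Arbitrary | one | $n\log2-O(1)$ |

The second row has two halves. One well-chosen policy always achieves a sublinear gap, however long the episodes are. Under stochastic dynamics, stitching finitely many policies improves this worst case by at most a constant factor.

## 2 Related Work

### 2.1 Learning and stitching distances

For a Markov chain, the successor distance is the Green metric (Blachère & Brofferio, 2007) of the chain with geometric killing. In deterministic environments, the triangle inequality underlies quasimetric RL (Wang et al., 2023), path relaxation (Myers et al., 2025a) and transitive RL (Park et al., 2026).

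The closest work is Myers et al. (2025b). They observe that no single policy generally attains the optimal successor distance, and they recover it by adding Bellman backups. Chowdhury et al. (2026) likewise add temporal-difference updates to transitive RL. We quantify what is lost without such updates. The only earlier bound we know is the elementary one for the uniform policy (Section 3.2), which can be linear in $n$.

### 2.2 Policies that serve many goals

From one fixed start, averaging the policies for different goals covers all of them, as in reward-free exploration (Jin et al., 2020). A distance must also be correct from every start, and a Markov policy cannot remember where it began. Ikeda et al. (2009) design walks with small expected hitting times between all pairs in an undirected graph. We treat controlled stochastic dynamics and compare each pair with its own optimum.

### 2.3 Distance preservers

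Coppersmith & Elkin (2006) obtain a square-root bound by counting where consistently chosen shortest paths branch; see Lin (2026) for recent progress. Our Lemma 1 is a stochastic counterpart of that count. Our lower bounds use two known path systems: lines with quadratic costs (Bodwin & Hoppenworth, 2023; Lin, 2026), and paths made unique by convexity (Behrend, 1946; Hesse, 2003). We add noise that makes every waypoint costly.

## 3 One policy for all distances

### 3.1 Preliminaries

Consider a controlled Markov process with $n\ge2$ states, $A\ge2$ actions, dynamics $P(y\mid x,a)$ and discount $\gamma\in(0,1)$. Policies are stationary and may be randomized. Logarithms are natural, and $z_+=\max(z,0)$.

Let $H_g$ be the hitting time of $g$, and put
$$F^\pi(s,g)=\mathbb E^\pi_s[\gamma^{H_g}],\qquad d^\pi=-\log F^\pi,\qquad d^*=\min_\pi d^\pi .$$
Myers et al. (2024) show that $F^\pi(s,g)=p^\pi_\gamma(g\mid s)/p^\pi_\gamma(g\mid g)$, where $p_\gamma^\pi$ is the discounted occupancy measure. Thus $d^*$ is their successor distance, and $d^\pi$ is what their change of variables gives on data from $\pi$. They prove that both satisfy the triangle inequality.

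Write $V_g(x)=e^{-d^*(x,g)}$. Then $V_g(x)\ge\gamma\sum_yP(y\mid x,a)V_g(y)$ for all $x$ and $a$. For $x\ne g$, equality holds for an optimal action $a_g(x)$, and playing these actions attains $V_g$ (Puterman, 1994).

A process is *episodic* if its transition graph has no cycles except loops at absorbing states. Its *horizon* is the length of the longest path without such loops. A process is *communicating* if $d^*$ is finite everywhere.

### 3.2 The gap of a set of policies

**Definition.** For a finite set $B$ of policies, the **stitched distance** is
$$d^B(s,g)=\min_{s=z_0,\dots,z_r=g}\ \sum_{l=1}^r\min_{\pi\in B}d^\pi(z_{l-1},z_l).$$
The **gap** of $B$ is the maximum of $d^B(s,g)-d^*(s,g)$ over pairs with $d^*(s,g)<\infty$.

The stitched distance is the largest quasimetric lying below every $d^\pi$ with $\pi\in B$. It is therefore the best upper bound on $d^*$ that the triangle inequality yields. For a single policy, $d^{\{\pi\}}=d^\pi$.

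**Three simple cases.** The $n$ optimal policies have gap zero. In a deterministic process, so do the $A$ policies that each repeat one action. With horizon $T$, the uniform policy has gap at most $T\log A$, since it plays each optimal action with probability $1/A$.

### 3.3 Theoretical results

We begin with a lemma that limits how often two tasks can disagree. For $x\ne g$ with $V_g(x)>0$, let
$$q_g(x,a)=\frac{\gamma\sum_yP(y\mid x,a)V_g(y)}{V_g(x)}\in[0,1]$$
be the fraction of value that action $a$ preserves. The *conditioned walk* to $g$ moves from $x$ to $y$ with probability $\gamma P(y\mid x,a_g(x))V_g(y)/V_g(x)$ and stops at $g$. Let $\mu_{s,g}(x)$ be the probability that this walk, started at $s$, visits $x$ strictly before stopping.

**Lemma 1.** *In an episodic process, any pairs $(s,g)$ and $(s',g')$ at finite distance satisfy*
$$\sum_x\mu_{s,g}(x)\,\mu_{s',g'}(x)\,\bigl(1-q_{g'}(x,a_g(x))\bigr)\le1 .$$

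The proof is in Appendix A. The lemma shows that there is always a state where all tasks can cheaply share one action distribution. Repeating this choice gives our first result.

> **Theorem 1.** Every episodic process has a policy with gap at most $13\sqrt n\log A$.

The proof is in Appendix B. When states can be revisited, a different argument gives a similar law.

> **Theorem 2.** Consider a communicating process with $\Delta n$ triples $(x,a,y)$ satisfying $P(y\mid x,a)>0$. Some policy $\pi$ satisfies, for all $s$ and $g$,
> $$d^\pi(s,g)\le d^*(s,g)+14\sqrt{n\log\Delta\,\bigl(d^*(s,g)+d^*(g,s)\bigr)} .$$

**Proposition 1.** *Every process has a policy with gap at most $n\log A$.*

These are proved in Appendices C and D. The worked examples in Appendix F match all three bounds up to constants when $A=\Delta=2$.

## 4 Using several policies

Stitching helps greatly when all distances are at most $D$. Fix a hub $z$, and take one policy that is optimal for reaching $z$. Take a second whose occupancy measure from $z$ is the average of those of the $n$ optimal policies. Such a policy exists because discounted occupancy measures form a convex set (Puterman, 1994). It has $F^\pi(z,g)\ge p_\gamma^\pi(g\mid z)\ge(1-\gamma)e^{-D}/n$, so these two policies give $d^B\le2D+\log\frac n{1-\gamma}$.

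We now show that episodic processes admit no such improvement.

### 4.1 Building block: corridors

A *corridor of width $m$* consists of disjoint sets $X_0=\{s\},X_1,\dots,X_{T-1},X_T=\{g\}$, with $|X_t|=m$ for $0<t<T$. Each $x\in X_t$ with $t<T$ has a *key action* $a(x)$. For some numbers $w_t>0$,
$$P(y\mid x,a)=\frac{w_t}{|X_{t+1}|}\,\mathbf 1[a=a(x)]\qquad(y\in X_{t+1}).$$
Put $W=\gamma^T\prod_tw_t$. The *weight* of a state–action path is the product of its factors $\gamma P(y\mid x,a)$. The *leak* $\Xi$ is the total weight of paths from $s$, stopped at $g$, that do not follow $X_0,\dots,X_T$.

Divide the times $0,\dots,T-1$ into consecutive *rounds* $I_0,\dots,I_{R-1}$. The score of a policy in round $i$ is
$$S_i^\pi=\prod_{t\in I_i}\frac1{|X_t|}\sum_{x\in X_t}\pi(a(x)\mid x).$$

**Lemma 2.** *For a corridor in an episodic process, $e^{-d^*(s,g)}\ge W$, and*
$$e^{-d^B(s,g)}\le W\prod_{i=1}^{R-1}\max\Bigl\{\frac1m,\ \max_{\pi\in B}S_i^\pi\Bigr\}+\Xi .$$

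Intuitively, a waypoint must name one of $m$ equally likely states, so each change of policy costs a factor $m$. The proofs for this section are in Appendix E.

### 4.2 A matching lower bound

> **Theorem 3.** Fix $A\ge2$ and $0<\varepsilon\le\frac12$. For all $k\ge1$ and $T\ge2$, there is an episodic process with horizon $T$ and $O_{A,\varepsilon}(T^2k\log2k)$ states in which, for every $\gamma$, every set of $k$ policies has gap at least
> $$(1-\varepsilon)(T-1)(\log A-\varepsilon)-\log2 .$$

Here the best $k$ policies, stitched optimally, do essentially no better than the uniform policy. Take $\varepsilon=\frac12$, add isolated states as needed, and compare with Theorem 1 to obtain the following.

**Corollary 1.** *For fixed $A$, the worst-case gap of the best $k$ policies, over episodic processes with $n$ states, is at least $c\sqrt{n/(k\log2k)}-1$ for a constant $c>0$. For fixed $k$, it is $\Theta(\sqrt n)$.*

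Pooling the data does not help. In an episodic process, $p^\pi_\gamma(g\mid g)$ does not depend on $\pi$. The pooled occupancy ratio is therefore a weighted average of the $F^\pi(s,g)$, so the pooled distance is at least $d^B$.

### 4.3 One coin flip

Theorem 3 uses goals that are reached with very small probability. A polynomial gap persists for goals that can be reached with certainty. To *add a coin* to a process, append a fresh fair bit to each state that is neither initial nor final. The bit has no effect on the dynamics.

> **Theorem 4.** For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for large $n$. There is a deterministic episodic process with two actions which, with a coin added, has at most $n$ states and this property. For every $\gamma$ and every set $B$ of at most $n^{1-\delta}$ policies, some pair $(s,g)$ is joined with certainty by a fixed action sequence, yet
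> $$d^B(s,g)\ge d^*(s,g)+n^c .$$
> For a fixed number of policies, the construction gives $\Omega(n^{1/3})$ in place of $n^c$.

Without the coin, two policies have gap zero. With it, the error stays polynomial even as $\gamma\to1$, when $d^*(s,g)\to0$.

### 4.4 Policy extraction

The error also affects decisions. Call a goal-conditioned policy *greedy* if it chooses $a$ to maximize $\sum_yP(y\mid x,a)e^{-d^B(y,g)}$.

**Corollary 2.** *For $\delta$ and $n$ as in Theorem 4, there is a two-action process with at most $n$ states and the following property. For every set of at most $n^{1-\delta}$ policies, some task can be completed with certainty, but the greedy policy completes it with probability at most $e^{-n^c}$.*

## 5 Conclusion

The triangle inequality extends from deterministic to stochastic dynamics, but its power to turn a few behaviors into optimal distances does not. In episodic processes with a fixed number of actions, any fixed number of Markov policies leaves a worst-case gap of order $\sqrt n$. One policy already achieves this order.

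**Limitations.** Our lower bounds concern what the triangle inequality implies. They do not cover Bellman backups, non-Markovian behavior, or other biases of a fitted network. Our upper bounds use the model. We have not determined the optimal dependence on $k$, $A$ or $\Delta$. For fixed $k\ge2$ and goals reachable with certainty, the exponent lies between $1/3$ and $1/2$.

## References

- Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*.
- Blachère, S., Brofferio, S. (2007). Internal diffusion limited aggregation on discrete groups having exponential growth. *Probab. Theory Relat. Fields*.
- Bodwin, G., Hoppenworth, G. (2023). Folklore sampling is optimal for exact hopsets. *FOCS*.
- Chowdhury, A. M., et al. (2026). GTRL: Grounding divide-and-conquer value learning with temporal differences. arXiv:2609.33259.
- Coppersmith, D., Elkin, M. (2006). Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.*
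- Hesse, W. (2003). Directed graphs requiring large numbers of shortcuts. *SODA*.
- Ikeda, S., Kubo, I., Yamashita, M. (2009). The hitting and cover times of random walks on finite graphs using local degree information. *Theor. Comput. Sci.*
- Jin, C., Krishnamurthy, A., Simchowitz, M., Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Johnson, S. (1962). A new upper bound for error-correcting codes. *IRE Trans. Inf. Theory*.
- Karlin, S., McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.*
- Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Lin, P. (2026). Weighted distance preservers via four-path tail swaps. arXiv:2612.47691.
- Lyons, R., Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.
- Myers, V., Zheng, C., Dragan, A., Levine, S., Eysenbach, B. (2024). Learning temporal distances: Contrastive successor features can provide a metric structure for decision-making. *ICML*.
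- Myers, V., Ji, C., Eysenbach, B. (2025a). Horizon generalization in reinforcement learning. arXiv:2501.02709.
- Myers, V., Zheng, B. C., Eysenbach, B., Levine, S. (2025b). Offline goal-conditioned reinforcement learning with quasimetric representations. arXiv:2509.20478.
- Park, S., Oberai, A., Atreya, P., Levine, S. (2026). Transitive RL: Value learning via divide and conquer. *ICLR*.
- Puterman, M. (1994). *Markov Decision Processes*. Wiley.
- Raghavan, P. (1988). Probabilistic construction of deterministic algorithms. *J. Comput. Syst. Sci.*
- Wang, T., Torralba, A., Isola, P., Zhang, A. (2023). Optimal goal-reaching reinforcement learning via quasimetric learning. *ICML*.

## Appendix A. Proof of Lemma 1

Order the states topologically. Run independent conditioned walks, $X$ from $s$ to $g$ and $Y$ from $s'$ to $g'$. Always move the walk that is earlier in the order, moving $X$ in a tie. Stop when the walk due to move is at its goal.

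If both walks visit $x\notin\{g,g'\}$, the first to arrive waits for the other. The configuration $X=Y=x$ thus occurs with probability $\mu_{s,g}(x)\mu_{s',g'}(x)$.

Consider the ratio of the two terms of a Karlin–McGregor (1959) determinant,
$$Z=\frac{V_{g'}(X)\,V_g(Y)}{V_g(X)\,V_{g'}(Y)} .$$
The denominator is positive along the walks. When $X$ moves from $x$ to $X'$,
$$\mathbb E\,\frac{V_{g'}(X')}{V_g(X')}\le\frac{\gamma\sum_yP(y\mid x,a_g(x))V_{g'}(y)}{V_g(x)}\le\frac{V_{g'}(x)}{V_g(x)}. \tag{1}$$
The symmetric inequality holds when $Y$ moves. Hence $Z$ is a nonnegative supermartingale, and by concavity so is $\min(Z,1)$.

At $X=Y=x$ we have $Z=1$. By the first inequality in (1), the next move lowers $\min(Z,1)$ in expectation by at least $1-q_{g'}(x,a_g(x))$. A supermartingale with values in $[0,1]$ has total expected decrease at most one. ∎

## Appendix B. Proof of Theorem 1

To *freeze* a state $x$ with an action distribution $p$, give every action at $x$ the transition law $\sum_ap(a)P(\cdot\mid x,a)$. The process remains episodic. Freezing all states defines a policy. We freeze them one at a time, using an exponential potential in the manner of Raghavan (1988).

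Index by $i=(s_i,g_i)$ the pairs of distinct states at finite distance, assuming there is at least one. Let $G_i$ be the optimal distance of pair $i$ in the current process minus its original value. Put
$$\eta=\frac1{2\log_2A}\le\frac12,\qquad\Phi=\sum_ie^{\eta G_i},\qquad\lambda_i=\frac{e^{\eta G_i}}\Phi .$$
Initially $\Phi\le n^2$. Below, $\mu_i$, $q_g$ and $a_g$ refer to the current process.

**Choosing a state.** Let $M(x)=\sum_i\lambda_i\mu_i(x)$. If $M(x)>0$, let $\mathbb E_x$ average over $i$ with weights $\lambda_i\mu_i(x)/M(x)$. Let $p_x$ be the resulting law of $a_{g_i}(x)$, and define
$$q_i(x)=\sum_ap_x(a)\,q_{g_i}(x,a),\qquad t(x)=\mathbb E_x[1-q_i(x)].$$
If $M(x)=0$, take any $p_x$ and set $t(x)=0$.

Averaging Lemma 1 over two independent pairs drawn from $\lambda$ gives
$$\sum_xM(x)^2\,t(x)\le1 .$$
If $r$ states are unfrozen, one of them therefore has $M(x)\sqrt{t(x)}\le r^{-1/2}$. Freeze it with $p_x$.

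**The cost of freezing.** For pair $i$, keep playing $a_{g_i}$ at all other states. Paths through $x$ carried a fraction $\mu_i(x)$ of the value. They never return to $x$, so their contribution is multiplied by $q_i=q_i(x)$.

If $M(x)=0$, nothing is lost. Otherwise, convexity of $z\mapsto z^{-\eta}$ shows that the new potential $\Phi'$ satisfies
$$\frac{\Phi'}\Phi\le\sum_i\lambda_i\bigl(1-\mu_i(x)+\mu_i(x)q_i\bigr)^{-\eta}\le1+M(x)\,\mathbb E_x[q_i^{-\eta}-1].$$
Whenever $\mu_i(x)>0$, we have $q_i\ge p_x(a_{g_i}(x))>0$. Thus all distances under consideration stay finite, and $\mathbb E_x[1/q_i]\le A$. Jensen's inequality gives $\mathbb E_x[q_i^{-2\eta}]\le A^{2\eta}=2$. Also $(1-q_i^\eta)^2\le1-q_i$. By Cauchy–Schwarz,
$$\mathbb E_x[q_i^{-\eta}-1]=\mathbb E_x\bigl[(1-q_i^\eta)\,q_i^{-\eta}\bigr]\le\sqrt{2t(x)} .$$
So $\log\Phi$ increases by at most $\sqrt{2/r}$.

**Summing the costs.** After all $n$ steps,
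$$\max_iG_i\le\frac{\log\Phi}\eta\le2\log_2A\,\bigl(2\log n+2\sqrt{2n}\bigr)\le13\sqrt n\log A,$$
where we used $\log n\le(2/e)\sqrt n$. ∎

## Appendix C. Proof of Theorem 2

View each triple $e=(x,a,y)$ with $P(y\mid x,a)>0$ as an edge from $x$ to $y$, and write $\nabla f(e)=f(y)-f(x)$. This graph is strongly connected, and $\Delta\ge2$. A *circulation* $\sigma$ is an edge weighting with equal inflow and outflow at each state. Write $\sigma(x,a)=\sum_y\sigma(x,a,y)$ and $\sigma(x)=\sum_a\sigma(x,a)$.

Ignoring directions, treat positive weights $\sigma$ as conductances. Let $\mathsf T(\sigma)$ be the weighted number of spanning trees. Let $\rho(e)$ be the effective resistance between the ends of $e$. We use Kirchhoff's formula, Foster's theorem and Dirichlet's principle (Lyons & Peres, 2016):
$$\frac{\partial\log\mathsf T}{\partial\sigma(e)}=\rho(e),\qquad\sum_e\sigma(e)\rho(e)=n-1,\qquad\nabla f(e)^2\le\rho(e)\sum_{e'}\sigma(e')\nabla f(e')^2. \tag{2}$$

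**The policy.** Set $\ell(e)=\log\frac{\sigma(e)}{\sigma(x,a)\,\gamma P(y\mid x,a)}$. In the spirit of optimal design (Kiefer & Wolfowitz, 1960), minimize
$$\sum_e\sigma(e)\ell(e)-\log\mathsf T(\sigma)-\frac1\Delta\sum_e\log\sigma(e)$$
over positive circulations. The first term is at least $\|\sigma\|_1\log(1/\gamma)$, and $\mathsf T(\sigma)\le\|\sigma\|_1^{n-1}$. The objective thus diverges at infinity and at the boundary, so a minimizer exists. Fix it, and let $\pi(a\mid x)=\sigma(x,a)/\sigma(x)$.

The gradient of the objective is $\ell-r$, where
$$r(e)=\rho(e)+\frac1{\Delta\sigma(e)},\qquad\sum_e\sigma(e)r(e)=2n-1 .$$
At the minimizer, $\ell-r$ sums to zero around every closed walk. Hence $\ell=r+\nabla h$ for some function $h$, which means
$$\gamma P(y\mid x,a)=\frac{\sigma(e)}{\sigma(x,a)}\exp\bigl(-r(e)-\nabla h(e)\bigr). \tag{3}$$

**Bounding $d^*$ from below.** Let $L(s,g)$ be the shortest-path distance for edge lengths $r$. The ratios $\sigma(e)/\sigma(x,a)$ form a transition kernel. Multiplying (3) along paths stopped at $g$ and summing, under any policy, gives
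$$d^*(s,g)\ge L(s,g)+h(g)-h(s). \tag{4}$$
Adding the same inequality for $(g,s)$ yields $L(s,g)\le d^*(s,g)+d^*(g,s)$.

**An energy bound.** Fix $g$. Put $\phi=\log F^\pi(\cdot,g)-h$, which is finite because $\pi$ has full support, and put $u=\nabla\phi-r$. At every state,
$$F^\pi(x,g)\ge\gamma\sum_{a,y}\pi(a\mid x)P(y\mid x,a)F^\pi(y,g).$$
By (3), this implies $\sum\sigma(\exp u-1)\le0$. Since $\sigma$ is a circulation, $\sum\sigma u=-(2n-1)$. With $\psi(z)=\exp z-1-z$, we obtain
$$\sum_e\sigma(e)\psi(u(e))\le2n. \tag{5}$$
Jensen's inequality gives
$$\psi(z)=z^2\int_0^1(1-t)\exp(tz)\,dt\ge\tfrac12z^2\exp(z/3). \tag{6}$$
Let $\omega(z)=\min(z^2,|z|)$. Then $\omega\le3\psi$, by (6) for $z\ge-1$ and by convexity of $\psi$ for $z<-1$. Also $\omega(z+z')\le2\omega(z)+2\omega(z')$. Therefore
$$\sum_e\sigma(e)\,\omega(\nabla\phi(e))\le\sum_e\sigma(e)\bigl(6\psi(u(e))+2r(e)\bigr)\le16n. \tag{7}$$

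**Following a shortest path.** Take an $r$-shortest path from $s$ to $g$, with states $x_l$, distinct edges $e_l$ and lengths $r_l$. Let $M_l=\max_{j\le l}\phi(x_j)$ and $b_l=M_l-M_{l-1}$.

For each $b_l>0$, cut $[M_{l-1},M_l]$ into $\lceil b_l\rceil$ equal intervals $J$. Their squared lengths sum to at least $\omega(b_l)/2$. Let $\phi_J$ be $\phi$ clipped to $J$. Then $\nabla\phi_J(e_l)=|J|$, so (2) gives
$$|J|^2/r_l\le\sum_e\sigma(e)\nabla\phi_J(e)^2 .$$
All these intervals have disjoint interiors and length at most one. Hence $\sum_J\nabla\phi_J(e)^2\le\omega(\nabla\phi(e))$ for every $e$. By (7),
$$\sum_l\omega(b_l)/r_l\le32n. \tag{8}$$

Let $v_l=(b_l-r_l)_+$, which is at most both $b_l$ and $u(e_l)_+$. There are two cases.

- If $v_l\le6\log\Delta$, then $v_l^2\le6\log\Delta\cdot\omega(b_l)$.
- Otherwise (6) gives $\psi(v_l)\ge\Delta v_l^2$, so $v_l^2/r_l\le\Delta\sigma(e_l)v_l^2\le\sigma(e_l)\psi(u(e_l))$.

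By (5) and (8), $\sum_lv_l^2/r_l\le192n\log\Delta+2n\le196n\log\Delta$. Finally, (4) and Cauchy–Schwarz give
$$d^\pi(s,g)-d^*(s,g)\le\phi(g)-\phi(s)-L(s,g)\le\sum_lv_l\le14\sqrt{n\log\Delta\cdot L(s,g)} .$$
The bound on $L(s,g)$ completes the proof. ∎

## Appendix D. Proof of Proposition 1

It suffices to freeze one state $x$ while dividing each optimal value by at most $A$. Let $\beta_a=\gamma\sum_yP(y\mid x,a)V_x(y)<1$. Freeze $x$ with the distribution $p$ for which $p(a)(1-\beta_a)$ equals a constant $\kappa$. Write $V'$ for the new values. The function $V_x$ is unchanged.

Fix $g\ne x$. Follow $a_g$ from $y$ until the first visit to $\{g,x\}$, allowing time zero. Let $U(y)$ and $Z(y)$ be the expected discounts on the events that this visit is to $g$ and to $x$, respectively. Then
$$V_g=U+Z\,V_g(x),\qquad V'_g\ge U+Z\,V'_g(x),\qquad V'_g\ge V_x\,V'_g(x).$$
The last inequality is the triangle inequality.

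Let $a=a_g(x)$, $\bar U=\gamma\sum_yP(y\mid x,a)U(y)$ and $\bar Z=\gamma\sum_yP(y\mid x,a)Z(y)$. Then $\bar Z\le\beta_a$ and $V_g(x)=\bar U/(1-\bar Z)$. One step from $x$ gives
$$V'_g(x)\ge p(a)\bigl(\bar U+\bar ZV'_g(x)\bigr)+\sum_{b\ne a}p(b)\beta_bV'_g(x).$$
Rearranging, and using $\kappa\le p(a)(1-\bar Z)$,
$$V'_g(x)\ge\frac{p(a)\bar U}{p(a)(1-\bar Z)+(A-1)\kappa}\ge\frac{V_g(x)}A .$$
Hence $V'_g\ge U+ZV_g(x)/A\ge V_g/A$. ∎

## Appendix E. Proofs for Section 4

### E.1 Proof of Lemma 2

Playing the key actions achieves value at least $W$.

For the other bound, fix waypoints $z_l$, with consecutive ones distinct, and policies $\pi_l\in B$. Expand $\prod_lF^{\pi_l}(z_{l-1},z_l)$ as a sum over paths through the waypoints. No state repeats on such a path. Each path therefore occurs at most once, with its weight multiplied by its action probabilities. Paths that do not follow the corridor contribute at most $\Xi$.

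Each corridor path has weight $Wm^{-(T-1)}$, and the sum over these paths factors over the layers. A layer containing an intermediate waypoint contributes at most $1/m$. Any other layer $t<T$ contributes the average probability of the key action under the policy in force. So a round containing an intermediate waypoint contributes at most $1/m$, and any other round contributes $S_i^\pi$ for a single $\pi\in B$. Bounding round $0$ by one proves the claim. ∎

We bounded the action probability at every waypoint by one. The lemma thus remains true if each piece chooses its first action freely, as in the state–action form of the successor distance.

### E.2 Proof of Theorem 3

Put $\alpha=\varepsilon/A$, $K=\lceil2k/(\varepsilon\alpha^2)\rceil$ and $m=\lceil4\alpha^{-4}\log K\rceil$. Call $\theta\in\{0,\dots,K-1\}$ a *slope*.

**A code.** Choose functions $c_\theta:[m]\to[A]$ such that any two agree on at most a fraction $1/A+\alpha^2/2$ of their inputs. Such functions exist. By Hoeffding's inequality, a random pair fails with probability at most $e^{-m\alpha^4/2}\le K^{-2}$.

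Say that a rule $\pi(a\mid u)$ *favors* $\theta$ if $\frac1m\sum_u\pi(c_\theta(u)\mid u)>1/A+\alpha$. A rule favors at most $2/\alpha^2$ slopes, by the following argument of Johnson (1962).

Use the inner product $\langle f,f'\rangle=\frac1m\sum_{u,a}f(u,a)f'(u,a)$, and let $f_\theta(u,a)=\mathbf 1[c_\theta(u)=a]-1/A$. Then $\|\pi\|\le1$ and $\|f_\theta\|\le1$. Distinct slopes have $\langle f_\theta,f_{\theta'}\rangle\le\alpha^2/2$, and favored slopes have $\langle\pi,f_\theta\rangle>\alpha$. Summing over $N$ favored slopes gives
$$N^2\alpha^2\le\Bigl\|\sum f_\theta\Bigr\|^2\le N+N^2\alpha^2/2,$$
so $N\le2/\alpha^2$.

**The process.** The states are a sink and the triples $(t,x,u)$ with $0\le t\le T$, $x\in\mathbb Z_{KT}$ and $u\in[m]$. There are $(T+1)KTm+1$ of them. The sink and layer $T$ are absorbing.

Let $\xi=(KA)^{-T}$. From $(t,x,u)$ with $t<T$, action $a$ leads to $(t+1,x+\theta,u')$ with probability
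$$\frac{\xi^{\theta^2}}{Km}\,\mathbf 1[a=c_\theta(u)],$$
for every $\theta$ and $u'$. The remaining probability goes to the sink.

**Its corridors.** Each pair $(x_0,\theta)$ defines a corridor with $X_t=\{(t,x_0+t\theta,u):u\in[m]\}$, keeping only $u=1$ in the first and last layers. The key action is $c_\theta(u)$, and $W=\gamma^T\xi^{T\theta^2}K^{-T}/m$.

A path between the endpoints has slopes with $\sum_t\theta_t\equiv T\theta\pmod{KT}$. Both sides lie in $[0,KT)$, so they are equal. If the path leaves the corridor, then
$$\sum_t\theta_t^2=T\theta^2+\sum_t(\theta_t-\theta)^2\ge T\theta^2+1 .$$
Slopes and labels determine the actions, so there are at most $K^Tm^{T-1}$ such paths. Hence $\Xi\le\xi K^TW=A^{-T}W$.

**A hard corridor.** Given $B$, choose $x_0$ and $\theta$ uniformly and independently. At each time $t$, the position $x_0+t\theta$ is independent of $\theta$. The probability that some policy in $B$ favors $\theta$ at that time and position is therefore at most $2k/(\alpha^2K)\le\varepsilon$.

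So for some corridor, no policy favors $\theta$ at $(1-\varepsilon)(T-1)$ or more of the times $1,\dots,T-1$. Apply Lemma 2 with rounds of length one. Since $m\ge A$,
$$e^{d^*(s,g)-d^B(s,g)}\le\Bigl(\frac{1+\varepsilon}A\Bigr)^{(1-\varepsilon)(T-1)}+A^{-T}\le2\Bigl(\frac{1+\varepsilon}A\Bigr)^{(1-\varepsilon)(T-1)} .$$
Take logarithms and use $\log(1+\varepsilon)\le\varepsilon$. ∎

### E.3 Proofs of Theorem 4 and Corollary 2

**The process.** Take integers $b,p\ge1$ and $R\ge2$. Put $Q=2^b$ and $T=Rbp$. A state of the deterministic process holds:

- a time $t\in\{0,\dots,T\}$;
- a position $x\in\mathbb Z_{RQ}^p$;
- a counter $z\in\mathbb Z_{RpQ^2}$;
- a buffer of $t\bmod b$ bits.

Each action appends its bit to the buffer. When the buffer holds $b$ bits, it is read as an integer $v<Q$ and cleared. The process then adds $v$ to the next coordinate of $x$, in cyclic order, and adds $v^2$ to $z$. Layer $T$ is absorbing. With a coin added at times $0<t<T$, there are at most $4bp^2R^{p+2}Q^{p+3}$ states.

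**Its corridors.** A round of $bp$ actions spells a vector $\theta\in\{0,\dots,Q-1\}^p$ and adds $(\theta,\|\theta\|^2)$ to $(x,z)$. Repeating $\theta$ for all $R$ rounds leads with certainty from $(x_0,z_0)$ to $(x_0+R\theta,\,z_0+R\|\theta\|^2)$.

No other action sequence does so. The moduli exceed all possible sums, so its vectors would satisfy $\sum_i\theta_i=R\theta$ and $\sum_i\|\theta_i\|^2=R\|\theta\|^2$ over the integers. This forces $\sum_i\|\theta_i-\theta\|^2=0$. We obtain a corridor of width two, with $W=\gamma^T$ and $\Xi=0$.

**A hard corridor.** Let $|B|\le k$ and $Q^p\ge4k$. Choose $x_0$, $z_0$ and $\theta$ uniformly and independently. The pair $(x,z)$ at the start of round $i\ge1$ is then independent of $\theta$.

Given that pair, $S_i^\pi$ is the probability that $\pi$ spells $\theta$ in this round. These probabilities sum to one over $\theta$. Hence $\mathbb E\max_{\pi\in B}S_i^\pi\le k/Q^p\le\frac14$, and Jensen's inequality gives
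$$\mathbb E\log\max\Bigl\{\tfrac12,\ \max_{\pi\in B}S_i^\pi\Bigr\}\le\log\tfrac34 .$$
Sum over the rounds and apply Lemma 2. Some corridor has
$$d^B(s,g)-d^*(s,g)\ge(R-1)\log\tfrac43. \tag{9}$$

**Parameters.** For fixed $k$, take $p=1$ and a constant $Q\ge4k$. This permits $R=\Omega(n^{1/3})$.

For $k\le n^{1-\delta}$, take $p=\lceil6/\delta\rceil$ and the least power of two $Q$ with $Q^p\ge4n^{1-\delta}$. Then $Q^{p+3}=O_\delta(n^{1-\delta/2})$ and $b=O(\log n)$. With $R=\lfloor n^{\delta/(3p+6)}\rfloor$, there are $o(n)$ states. Theorem 4 follows from (9), for any $c<\delta/(3p+6)$. ∎

**Greedy policies.** Give each initial state $s$ a new predecessor $s'$. There, one action leads to $s$. The other leads to each final state with probability $\zeta=2(3/4)^{R-1}$, and otherwise to a new sink. This is a valid distribution for large $n$.

The new states cannot be reached from the old ones, so (9) still holds for some corridor. Since $e^{-d^B(s,g)}<\zeta$, the greedy policy takes the second action at $s'$. It reaches $g$ with probability $\zeta\le e^{-n^c}$, although the first action allows certain success. This proves Corollary 2. ∎

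## Appendix F. Worked Examples

### Example 1: a grid

Take the states $\{0,\dots,N\}^2$ with actions *right* and *up*. States with a coordinate equal to $N$ are absorbing. Each of the first $N$ rows and first $N$ columns is the only path between its endpoints.

Let $p_x$ be a policy's probability of moving right at $x$. The probabilities of following these $2N$ paths have product $\prod_xp_x(1-p_x)\le4^{-N^2}$, taken over the nonabsorbing states. One of them is therefore at most $2^{-N}$. Every policy has gap at least $(\sqrt n-1)\log2$, matching Theorem 1.

### Example 2: a path

Take the states $0,\dots,N$, with $N=n-1$, and actions *left* and *right*. A move off either end stays put, so $\Delta=2$.

**Small discount.** As in Example 1, any policy crosses the path directly, in one of the two directions, with probability at most $2^{2-n}$. In that direction $F^\pi\le\gamma^N(2^{2-n}+\gamma)$. For $\gamma\le2^{2-n}$, the gap is at least $(n-3)\log2$, matching Proposition 1.

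**Diameter $D$.** Let $1\le D\le N/100$ and $\gamma=e^{-D/N}$, so that all distances are at most $D$. Put $\kappa=1/\gamma-1\ge D/N$.

Consider a policy with finite gap. At each interior $x$, write its probability of moving right as $c_x/(c_{x-1}+c_x)$, with all $c_x>0$. The values $U_x=F^\pi(x,N)$ are positive and increasing, and
$$c_x(U_{x+1}-U_x)=c_{x-1}(U_x-U_{x-1})+\kappa(c_{x-1}+c_x)U_x .$$
Summing twice over a block $[i,i+\ell]$ gives
$$\frac{U_{i+\ell}}{U_i}\ge1+\kappa\sum_{i\le z<x<i+\ell}\frac{c_z}{c_x}.$$
The values $F^\pi(\cdot,0)$ satisfy the mirror-image bound, with ratios $c_x/c_z$. By Cauchy–Schwarz, the product of the two bounds is at least $\bigl(1+\kappa\binom\ell2\bigr)^2$.

Choose $\ell=\lceil\sqrt{2N/D}\rceil+1\le4\sqrt{N/D}$. Each of the $\lfloor N/\ell\rfloor$ consecutive blocks then adds at least $\log4$ to $d^\pi(0,N)+d^\pi(N,0)$. The gap is at least
$$\lfloor\sqrt{ND}/4\rfloor\log2-D\ \ge\ 0.07\sqrt{ND}-1,$$
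matching Theorem 2.
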